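# The Concave Facility Location Problem: Marginal Costs, Elasticity, and the 1.463 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric facility location in which the cost of a facility is a nondecreasing concave function of the number of its clients. A reduction to the uncapacitated problem now gives the factor $\alpha_*\approx1.463$, which is optimal in the worst case. We present a randomized greedy algorithm with two stronger guarantees. First, for arbitrary such functions, the part of the optimum that consists of marginal costs is paid with factor 1 instead of $\alpha_*$, at an arbitrarily small loss on the other parts. Second, if $f_i(k)/k^\beta$ is nondecreasing for every cost function $f_i$, where $0<\beta<1$, the approximation factor is strictly below $\alpha_*$. For $\beta=1/2$, which includes square-root costs, the factor is 1.311, and we show that 1.300 is NP-hard to achieve for this class.

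## 1 Introduction

In the concave facility location problem, clients are to be assigned to facilities in a metric space. A client pays its distance to its facility. A facility $i$ that receives $k$ clients costs $f_i(k)$, where $f_i$ is concave. When each $f_i$ is constant on $k\ge1$, this is the uncapacitated facility location problem (UFL).

Hajiaghayi, Mahdian and Mirrokni [7] gave a greedy 1.94-approximation for the problem. They also described a reduction to UFL, which gave the factor 1.52 through [12]; see [11] for general demands. The factor for UFL was later lowered to 1.5 [2] and to 1.488 [10]. In 2026, the iterative rounding method of Byrka et al. [3] and its refinement by OpenAI [15] led to the factor $\alpha_*+\varepsilon$, where $\alpha_*=1+2e^{-\alpha_*}\approx 1.463$. Hajiaghayi, Mahdian and Mirrokni [8] then attained $\alpha_*$ itself, matching the lower bound of Guha and Khuller [6]. Hence the state of the art for concave costs is $\alpha_*$, and no smaller constant holds for all concave functions unless P = NP.

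The reduction, however, treats marginal facility costs as distances, so it gives the same factor however quickly the functions grow. Our main result is that this loss can be avoided.

* Split the cost of any solution into a fixed part $F$, a marginal part $V$, and a connection part $C$ (see Section 2). For rational $\gamma_f\ge\alpha_*$ and $\gamma_c\ge1+2e^{-\gamma_f}$, we find a solution of expected cost at most $\gamma_fF+V+\gamma_cC$. The reduction combined with [8] gives $\gamma_fF+\gamma_cV+\gamma_cC$. No assumption is needed beyond concavity and monotonicity.
* If every $f_i(k)/k^\beta$ is nondecreasing, we obtain an explicit factor $\rho(\beta)$, which decreases strictly from $\rho(0)=\alpha_*$. For example, costs proportional to $\sqrt k$ get the factor 1.311, and costs proportional to $k^{0.6}$ get 1.268.
* We prove a lower bound for each of these classes. It does not match $\rho(\beta)$ exactly when $\beta>0$. At the exponents in Table 1, the gap is at most 0.011.

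The closest earlier result on marginal costs that we know is due to Mahdian, Ye and Zhang [12]. They showed that the greedy algorithm of Jain et al. [9] pays linear facility costs with factor 1, but its connection factor is 2.

Our algorithm lets the clients arrive in random groups drawn from an LP solution, and treats each group greedily. Random arrival orders were used for facility location by Meyerson [14], and LP-driven random orders by An et al. [1]. The savings of clients that switch facilities are counted as in [9]. The use of a potential function to analyze a sequential rounding follows [3, 8, 15], but our rounding and potential are different, and we do not need the comparison inequality of [15]. The case $\beta=0$ thus gives a short independent proof of the known factor $\alpha_*$.

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 proves the approximation factors, apart from one calculation that is in Appendix A. Section 5 contains the lower bounds, and Section 6 treats derandomization and asymmetric distances.

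## 2 The problem

The input consists of a set $\mathcal F$ of facilities, a set $\mathcal D$ of $n$ clients, and a metric $c$ on $\mathcal F\cup\mathcal D$. Each facility has a nondecreasing concave function $f_i:\{0,\dots,n\}\to\mathbb Q_{\ge0}$ with $f_i(0)=0$, given as a table. An assignment $\psi:\mathcal D\to\mathcal F$ with loads $k_i=|\psi^{-1}(i)|$ costs $\sum_if_i(k_i)+\sum_jc_{\psi(j)j}$. We write $c_i(X)=\sum_{j\in X}c_{ij}$ and $y^+=\max(y,0)$.

For $1\le k\le n$, put
$$b_i(k)=f_i(k)-f_i(k-1),\qquad a_i(k)=f_i(k)-k\,b_i(k).$$
Both numbers are nonnegative. Concavity gives the fact behind the reduction of [7]:
$$f_i(\ell)\le a_i(k)+\ell\,b_i(k)\quad\text{for all }\ell,\text{ with equality at }\ell=k. \tag{1}$$

The *fixed*, *marginal* and *connection* parts of an assignment are
$$F=\sum_{i:k_i>0}a_i(k_i),\qquad V=\sum_{i:k_i>0}k_i\,b_i(k_i),\qquad C=\sum_jc_{\psi(j)j}.$$
Their sum is its cost.

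**Definition 1.** *For $0\le\beta<1$, an instance has* elasticity at least $\beta$ *if $f_i(k)/k^\beta$ is nondecreasing on $\{1,\dots,n\}$ for every $i$.*

Every instance has elasticity at least 0.

## 3 The Greedy Algorithm

**Definition 2.** *A* star *is a pair $s=(i,T)$ of a facility and a nonempty set of clients. A* fractional partition *gives weights $z_s\ge0$ to the stars so that the stars containing any one client have total weight 1.*

Every assignment is a fractional partition with weights in $\{0,1\}$.

**Proposition 1.** *Suppose that star $(i,T)$ has price $\pi_i(|T|)+\mu\,c_i(T)$, with rational data. A fractional partition of minimum total price, with polynomially many nonzero weights, can be found in polynomial time.*

*Proof.* Minimize $\sum\pi_i(k)y_{ik}+\mu\sum c_{ij}y_{ikj}$ subject to
$$0\le y_{ikj}\le y_{ik},\qquad \sum_jy_{ikj}=k\,y_{ik},\qquad \sum_{i,k}y_{ikj}=1.$$
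Every fractional partition gives a feasible point of the same price. Conversely, if $y_{ik}>0$, the vector $(y_{ikj}/y_{ik})_j$ lies in $[0,1]^n$ and has sum $k$. It can therefore be written, in polynomial time, as a convex combination of at most $n$ indicator vectors of $k$-element sets. These sets, with their coefficients multiplied by $y_{ik}$, give the weighted stars. □

The algorithm keeps a set $A$ of clients that have arrived and a set $O$ of purchased pairs $(i,k)$. A pair is a copy of facility $i$ that charges according to the line in (1). The cost of a state is
$$\Phi(O,A)=\sum_{(i,k)\in O}a_i(k)+\sum_{j\in A}D_j,\qquad D_j=\min_{(i,k)\in O}\big(c_{ij}+b_i(k)\big),$$
where an empty minimum is $\infty$.

**Algorithm B:** random-order greedy algorithm
**Input:** An instance and a fractional partition $z$.
**Output:** An assignment $\psi$.
**begin**

1. **let** $A=\emptyset$ and $O=\emptyset$
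2. **while** $A\ne\mathcal D$
3. &emsp; draw a star $s=(i,T)$ with $T\not\subseteq A$, with probability proportional to $z_s$
4. &emsp; **let** $A=A\cup T$
5. &emsp; add to $O$ either nothing or one pair $(i,k)$, $1\le k\le n$, so as to minimize $\Phi(O,A)$
6. **for** each client $j$, **let** $\psi(j)$ be the facility of a pair that attains $D_j$

**end**

There are at most $n$ iterations, and each takes polynomial time.

**Lemma 1.** *The cost of $\psi$ is at most the final value of $\Phi$.*

*Proof.* By (1), a pair $(i,k)$ that receives $\ell$ clients is charged at least $f_i(\ell)$. Since $f_i$ is subadditive, merging the pairs of one facility does not increase the cost. □

## 4 The approximation factor

The following constants are used only in the analysis. Fix $0\le\beta<1$ and $\gamma>1$, and put
$$x=e^{-\gamma},\qquad K=(\gamma-1)e^\gamma,\qquad \kappa=\frac1{K+1},\qquad \Gamma=\kappa\gamma+(1-\kappa)\int_0^\gamma e^{-\beta t}\,dt .$$
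Note that $\kappa(\gamma-1+x)=x$. We assume throughout that
$$(1-\beta)K\ge2. \tag{2}$$

Consider one star $(i,T)$ with $u=|T|$. Let $b,p\ge0$ be numbers such that
$$f_i(k)\le bk+pu\,(k/u)^\beta\qquad(1\le k\le u). \tag{3}$$
Set $w_j=2c_{ij}$. For $X\subseteq T$ and $r\ge0$, define
$$g_r(X)=\frac1u\sum_{j\in X}(r-w_j)^+ .$$
Let $\bar r$ be the largest $r$ with $g_r(T)\le p$, so that $g_{\bar r}(T)=p$. This is a radius of the kind used by Mettu and Plaxton [13]. For $R\subseteq T$ and $0\le r\le\bar r$, put $\varphi=|R|/u$ and
$$m(R,r)=\min\big\{\,r\varphi,\ \ p\varphi^\beta,\ \ p-g_r(T\setminus R)\,\big\}.$$
In particular, $m(\emptyset,r)=0$.

At any moment of the algorithm, the *state of the star* is the pair $(R,r)$ given by
$$R=T\setminus A,\qquad r=\min\{\bar r,\ (d-b)^+\},\qquad\text{where }d=\min_{(h,k)\in O}\big(c_{ih}+b_h(k)\big).$$
Since $O$ only grows, $r$ never increases.

**Lemma 2.** *If the star is drawn in state $(R,r)$, then $\Phi$ increases by at most $c_i(R)+b|R|+u\,m(R,r)$.*

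*Proof.* Let $Q=T\setminus R$. We bound the increase for three choices in line 5.

If nothing is added, each $j\in R$ has $D_j\le c_{ij}+d$. The increase is at most $c_i(R)+b|R|+u\varphi(d-b)^+$.

If $(i,|R|)$ is added, the increase is at most $c_i(R)+f_i(|R|)\le c_i(R)+b|R|+up\varphi^\beta$.

For the third choice, let $Q'=\{j\in Q: d-b>w_j\}$ and $k=|R|+|Q'|$. Add $(i,k)$ and connect $R\cup Q'$ to it. Before this step, each $j\in Q$ had $D_j\ge d-c_{ij}$ by the triangle inequality. Also $f_i(k)\le bk+pu$ by (3). So the increase is at most
$$f_i(k)+c_i(R)-\sum_{j\in Q'}(d-2c_{ij})\le c_i(R)+b|R|+u\big(p-g_{(d-b)^+}(Q)\big).$$

These three bounds prove the lemma when $(d-b)^+\le\bar r$. Otherwise $r=\bar r$, and
$$p-g_{(d-b)^+}(Q)\le p-g_{\bar r}(Q)=g_{\bar r}(R)\le\bar r\varphi ,$$
so the last two bounds suffice. This includes the first iteration, where $d=\infty$ and $Q=\emptyset$. □

The next lemma gives each star a reserve that pays for its future values of $m$, however the arrivals of its clients are correlated. It is proved in Appendix A.

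**Lemma 3.** *There is a function $G(R,r)$, defined for $R\subseteq T$ and $0\le r\le\bar r$, with the following properties.*

1. *$G(\emptyset,r)=0$ and $G(T,r)\le\Gamma p+\frac xu\sum_{j\in T}w_j$.*
2. *$G(R,r)$ is nondecreasing in $r$.*
3. *If sets $X_t$ with weights $z_t\ge0$ cover each element of $T$ with total weight 1, then*
$$\sum_tz_t\big(G(R,r)-G(R\setminus X_t,r)\big)\ge m(R,r).$$

**Theorem 1.** *Assume (2). For each star $s=(i_s,T_s)$ with $z_s>0$, let $u_s=|T_s|$ and let $b_s,p_s\ge0$ satisfy (3). Then the expected cost of* **Algorithm B** *is at most*
$$\sum_sz_s\Big(b_su_s+\Gamma p_su_s+(1+2e^{-\gamma})\,c_{i_s}(T_s)\Big).$$

*Proof.* Let $(R_s,r_s)$ be the state of $s$, and let $m_s$ and $G_s$ be its functions. Write $\ell_s(X)=c_{i_s}(X)+b_s|X|$, and define
$$\Psi=\Phi+\sum_sz_s\big(\ell_s(R_s)+u_sG_s(R_s,r_s)\big).$$
By property 1, $\Psi$ starts at no more than the claimed bound, and it ends equal to $\Phi$.

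Let $\Delta_t$ be the change in $\Psi$ if star $t$ is drawn next, with $\Delta_t=0$ when $R_t=\emptyset$. Drawing $t$ replaces each $R_s$ by $R_s\setminus T_t$ and can only lower $r_s$. By Lemma 2 and property 2,
$$\Delta_t\le\ell_t(R_t)+u_tm_t(R_t,r_t)-\sum_sz_s\Big(\ell_s(R_s\cap T_t)+u_s\big(G_s(R_s,r_s)-G_s(R_s\setminus T_t,r_s)\big)\Big).$$
When $R_t=\emptyset$, both sides are zero.

Multiply by $z_t$ and sum over $t$. The terms in $\ell$ cancel, because $\sum_tz_t\,\ell_s(R_s\cap T_t)=\ell_s(R_s)$. The remaining terms have nonpositive sum by property 3. Hence $\sum_tz_t\Delta_t\le0$, so $\Psi$ does not increase in expectation in any iteration. Lemma 1 completes the proof. □

Our two guarantees come from two choices of $b_s$ and $p_s$.

**Theorem 2.** *Let $\gamma_f\ge\alpha_*$ and $\gamma_c\ge1+2e^{-\gamma_f}$ be rational. For arbitrary nondecreasing concave cost functions, a randomized polynomial-time algorithm finds an assignment of expected cost at most*
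$$\gamma_fF+V+\gamma_cC,$$
*where $F,V,C$ are the three parts of any assignment.*

*Proof.* Give a star $(i,T)$ of size $u$ the price $\gamma_fa_i(u)+u\,b_i(u)+\gamma_cc_i(T)$. Run Algorithm B on a cheapest fractional partition. Its price is at most $\gamma_fF+V+\gamma_cC$.

Apply Theorem 1 with $\beta=0$ and $\gamma=\gamma_f$, so that $\Gamma=\gamma_f$. Condition (2) holds because $K$ increases with $\gamma$ and equals 2 at $\alpha_*$. By (1), the numbers $b_s=b_i(u)$ and $p_s=a_i(u)/u$ satisfy (3). The bound of Theorem 1 is then at most the price of the partition. □

In particular, for any $\varepsilon>0$ we can achieve $(\alpha_*+\varepsilon)\mathrm{OPT}-(\alpha_*-1)V$, where $V$ is the marginal part of an optimal solution.

For $0\le\beta<1$, let $\gamma_\beta$ be the solution $\gamma>1$ of
$$\int_0^\gamma\big(e^{-\beta t}-e^{-t}\big)\,dt=2e^{-\gamma}\Big(1+\frac{e^{-\gamma}}{\gamma-1}\Big), \tag{4}$$
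and put $\rho(\beta)=1+2e^{-\gamma_\beta}$. The left side of (4) is positive, increases with $\gamma$, and decreases strictly with $\beta$. The right side decreases from $\infty$ to 0. So the solution is unique, and $\rho$ is strictly decreasing. For $\beta=0$, the equation reduces to $K=2$, so $\rho(0)=\alpha_*$.

**Theorem 3.** *Run* **Algorithm B** *on a fractional partition that is cheapest for the prices $f_i(|T|)+c_i(T)$. On every instance of elasticity at least $\beta$, its expected cost is at most $\rho(\beta)\,\mathrm{OPT}$. The algorithm does not need to know $\beta$.*

*Proof.* Take $\gamma=\gamma_\beta$, and let $I$ be the common value in (4), so that $I=2x(K+1)/K$. By convexity, $e^{(1-\beta)t}-1\le(1-\beta)(e^t-1)$. Therefore
$$I\le(1-\beta)\int_0^\gamma(1-e^{-t})\,dt=(1-\beta)\,x\,(K+1),$$
which gives (2).

Since $\kappa\gamma+(1-\kappa)(1-x)=1$, we have
$$\Gamma=1+(1-\kappa)I=1+2x=\rho(\beta).$$
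By Definition 1, the numbers $b_s=0$ and $p_s=f_{i_s}(u_s)/u_s$ satisfy (3). Theorem 1 now bounds the expected cost by $\rho(\beta)$ times the price of the partition, and that price is at most OPT. □

| $\beta$ | 0 | 0.1 | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|---|
| $\rho(\beta)$, rounded up | $\alpha_*$ | 1.440 | 1.399 | 1.311 | 1.268 | 1.189 | 1.087 |
| Lower bound, rounded down | $\alpha_*$ | 1.435 | 1.390 | 1.300 | 1.257 | 1.181 | 1.084 |

**Table 1.** The factor of Theorem 3 and the lower bound of Theorem 4 (of [6] for $\beta=0$).

## 5 Lower bounds

The coefficient of $V$ in Theorem 2 cannot be lowered, as one facility with a linear cost and co-located clients shows. The condition $\gamma_c\ge1+2e^{-\gamma_f}$ is the hardness curve for UFL established in [9].

For Theorem 3, we adapt the construction of Guha and Khuller [6]. We use the following result of Feige [4], in the form given by Feige, Lovász and Tetali [5]. Fix $c_0,\varepsilon>0$. Given a family of $u$-element subsets of a set of $n=tu$ elements, it is NP-hard to distinguish between two cases:

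* (a) some $t$ of the sets partition the elements;
* (b) for every $\ell\le c_0t$, any $\ell$ sets cover at most $(1-e^{-\ell/t}+\varepsilon)n$ elements.

The usual statement has $(1-1/t)^\ell$ in place of $e^{-\ell/t}$. The difference is absorbed by $\varepsilon$, since instances with bounded $t$ are solvable in polynomial time.

**Theorem 4.** *For $0<\beta<1$, let $x\in(0,1)$ be the unique solution of*
$$\beta x+\frac{1-x^\beta}{\beta}=1+2x .$$
*It is NP-hard to approximate instances of elasticity at least $\beta$ within any constant less than $1+2x$.*

*Proof.* Let $\gamma=\ln(1/x)$, $h(d)=d^\beta-\beta d$, $\lambda=h(x)/x$, $p=2/\lambda$ and $c_0=1/x$. Make a facility for each set and a client for each element. A client is at distance 1 from the sets that contain it and at distance 3 from the other sets. All remaining pairs are at distance 2. Every facility has the cost function
$$f(k)=\begin{cases}pu\,(k/u)^\beta,&k\le u,\\ pu+\beta p\,(k-u),&k\ge u.\end{cases}$$
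This function is concave and has elasticity at least $\beta$. In case (a), the optimum is at most $(1+p)n$.

In case (b), consider any assignment. Let $d_iu$ clients be assigned to $i$ at distance 1, and let $Xn$ clients in total be assigned at distance 3. Then $0\le d_i\le1$ and $\sum_id_i=t(1-X)$. The slope of $f$ is at least $\beta p$ everywhere, so $f(k_i)\ge pu\,h(d_i)+\beta pk_i$. The cost per client is thus at least
$$1+2X+\beta p+\frac pt\sum_ih(d_i). \tag{5}$$

Replace $h$ on $[0,x]$ by its chord, and call the result $\tilde h$. It is concave, satisfies $\tilde h\le h$, and has slopes $\lambda$ at 0 and zero at 1. Hence
$$\tilde h(d)=\lambda d-\int(d-y)^+\,d\nu(y)$$
for a measure $\nu$ of mass $\lambda$ on $[x,1]$. For $y\in[x,1]$, the number $\ell$ of facilities with $d_i>y$ is at most $t/x$. So (b) gives
$$\frac1t\sum_i(d_i-y)^+\le1-e^{-\ell/t}+\varepsilon-\frac{y\ell}t\le\varepsilon+\int_0^\gamma(e^{-s}-y)^+\,ds .$$
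Integrating against $\nu$, we get
$$\frac1t\sum_ih(d_i)\ge\lambda(x-X-\varepsilon)+\int_0^\gamma h(e^{-s})\,ds .$$
The last integral equals $(1-x^\beta)/\beta-\beta(1-x)$. Substituting in (5) and using $p\lambda=2$, we find that the cost per client is at least $(1+p)(1+2x)-2\varepsilon$.

To obtain rational data, carry out the construction with a slightly larger exponent, and replace the increments of $f$ by nonincreasing rational approximations within $n^{-2}$. The larger exponent leaves a relative slack of order $1/n$ in each inequality of Definition 1, so for large $n$ the elasticity remains at least $\beta$. The theorem follows because $x$ depends continuously on $\beta$. □

Theorem 4 concerns the whole class of Definition 1, and we do not claim it for pure powers. The exact threshold for $\beta>0$ remains open.

## 6 Generalizations

### 6.1 Deterministic algorithms

**Theorem 5.** *For fixed $\varepsilon>0$ and fixed rational parameters ($\gamma_f,\gamma_c$ or $\beta$), the bounds of Theorems 2 and 3 can be achieved deterministically in polynomial time, up to a factor $1+\varepsilon$.*

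*Proof.* Let $P$ be the price of the fractional partition. Since $\sum_tz_t\Delta_t\le0$, in every iteration some eligible star has $\Delta_t\le0$. It therefore suffices to estimate each $\Delta_t$ within $\varepsilon P/(2n)$ and choose the smallest estimate.

In Appendix A, each $G_s$ is the minimum of an explicit function of one variable on a subinterval of $[0,\gamma]$. Its Lipschitz constant is at most $p_s+\bar r_s\le2p_s+2c_{i_s}(T_s)/u_s$. These constants, weighted by $z_su_s$, sum to at most $2P$. A grid of $O(n/\varepsilon)$ points thus gives the required accuracy. □

### 6.2 Asymmetric connection costs

Suppose that $c$ satisfies the directed triangle inequality, that connecting client $j$ to facility $i$ costs $c(j,i)$, and that $c(i,j)\le\tau c(j,i)$ for some $\tau\ge1$.

**Theorem 6.** *In this setting, Theorem 2 holds for $\gamma_f\ge\alpha_*$ and $\gamma_c\ge1+(1+\tau)e^{-\gamma_f}$. Theorem 3 holds with the coefficient 2 replaced by $1+\tau$, both in (4) and in the definition of $\rho$.*

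*Proof.* Define $d$ using $c(i,h)$, and take $w_j=c(j,i)+c(i,j)\le(1+\tau)c(j,i)$. Lemma 2 used only the inequalities $D_j\le c(j,i)+d$ and $d\le c(i,j)+D_j$, which still hold. So Theorem 1 holds with connection factor $1+(1+\tau)e^{-\gamma}$. The proof of Theorem 2 is unchanged, and the proof of Theorem 3 now gives $(1-\beta)K\ge1+\tau\ge2$. □

## References

1. H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. *ACM Transactions on Algorithms*, 13(2), 2017.
2. J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM Journal on Computing*, 39(6), 2010.
3. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.
4. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.
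5. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.
6. S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31, 1999.
7. M. Hajiaghayi, M. Mahdian, and V. S. Mirrokni. The facility location problem with concave cost functions. Manuscript, MIT Laboratory for Computer Science.
8. M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
9. K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In *Proceedings of STOC*, 2002.
10. S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222, 2013.
11. T. L. Magnanti and D. Stratila. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148, 2012.
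12. M. Mahdian, Y. Ye, and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM Journal on Computing*, 36(2), 2006.
13. R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.
14. A. Meyerson. Online facility location. In *Proceedings of FOCS*, 2001.
15. OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

## A Proof of Lemma 3

If $p=0$, then $m=0$ and we take $G=0$. Assume from now on that $p>0$.

**The function $G$.** For given $R$ and $r\le\bar r$, put
$$\varphi=\frac{|R|}u,\qquad \omega=\frac1u\sum_{j\in R}\min(w_j,r),\qquad W=\frac1u\sum_{j\in T}\min(w_j,r),\qquad \delta=p+W-r .$$
Then $0\le\omega\le r\varphi$ and $\delta=p-g_r(T)\ge0$. Also $p-g_r(T\setminus R)=\delta+r\varphi-\omega$. Define
$$M(\varphi,\omega)=(1-\kappa)\,p\varphi^\beta+\kappa\,(\delta+r\varphi-\omega).$$
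This is a convex combination of the last two terms in the definition of $m$, so
$$m(R,r)\le\min\{r\varphi,\ M(\varphi,\omega)\}. \tag{6}$$

Imagine that $\varphi$ and $\omega$ decay like $e^{-t}$, and that we pay the second bound in (6) until time $\theta$ and the first bound afterwards. The total payment is
$$L(\theta;\varphi,\omega)=\int_0^\theta M(\varphi e^{-t},\omega e^{-t})\,dt+r\varphi e^{-\theta}.$$
Expanding, and using $\kappa K=1-\kappa$, we get
$$L=\kappa p\theta+(1-\kappa)p\int_{\varphi e^{-\theta}}^{\varphi}y^{\beta-1}dy+\kappa\big[\theta W-(1-e^{-\theta})\omega\big]+\kappa r\big[\varphi(1+Ke^{-\theta})-\theta\big]. \tag{7}$$

Let $\Theta=\Theta(\varphi)$ be the unique solution of $\Theta=\varphi(1+Ke^{-\Theta})$. It increases with $\varphi$, from $\Theta(0)=0$ to $\Theta(1)=\gamma$. We define $G=0$ for $\varphi=0$, and otherwise
$$G=\min_{0\le\theta\le\Theta(\varphi)}L(\theta;\varphi,\omega).$$

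**Properties 1 and 2.** For $R=T$, take $\theta=\gamma$ in (7). This gives
$$G(T,r)\le\Gamma p+\kappa(\gamma-1+x)W=\Gamma p+xW,$$
which proves property 1.

The first bracket in (7) is a combination of the numbers $\min(w_j,r)$ with coefficients $\theta/u$ or $(\theta-1+e^{-\theta})/u$, all nonnegative. The second bracket does not depend on $r$ and is nonnegative for $\theta\le\Theta$. So $L$ is nondecreasing in $r$ for every admissible $\theta$, which proves property 2.

**Reduction of property 3.** Fix $r$, and regard $G$ as a function of real $(\varphi,\omega)$ with $0<\varphi\le1$ and $0\le\omega\le r\varphi$. Since $0\le G\le r\varphi$, it extends continuously by 0 to the origin. Subscripts will denote partial derivatives. We show that $G$ is continuously differentiable and that

* (A) $\varphi G_\varphi+\omega G_\omega\ge\min\{r\varphi,M(\varphi,\omega)\}$;
* (B) $G$ is concave along every segment whose direction has nonnegative coordinates.

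These imply property 3, which is trivial for $R=\emptyset$. Indeed, let $(\varphi_t,\omega_t)$ be the coordinates of $R\cap X_t$. By (B),
$$G(R,r)-G(R\setminus X_t,r)\ge\varphi_tG_\varphi+\omega_tG_\omega .$$
Now $\sum_tz_t(\varphi_t,\omega_t)=(\varphi,\omega)$, so (A) and (6) finish the argument.

**The two regions.** We have $L_\theta=M(\varphi e^{-\theta},\omega e^{-\theta})-r\varphi e^{-\theta}$, and therefore
$$e^\theta L_\theta=(1-\kappa)p\varphi^\beta e^{(1-\beta)\theta}+\kappa\delta e^\theta-(1-\kappa)r\varphi-\kappa\omega .$$
This is strictly increasing in $\theta$, so $L$ is unimodal and has a unique minimizer on $[0,\gamma]$. Define
$$H=\min_{0\le\theta\le\gamma}L,\qquad B=L(\Theta(\varphi);\varphi,\omega),\qquad \Lambda=L_\theta(\Theta(\varphi);\varphi,\omega).$$
The function $H$ is a minimum of concave functions of $(\varphi,\omega)$, so it is concave. Because the minimizer is unique, the envelope theorem shows that $H$ is continuously differentiable, with gradient $(L_\varphi,L_\omega)$ at the minimizer.

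We have $G=H$ where $\Lambda\ge0$, and $G=B$ where $\Lambda\le0$. Moreover $\nabla B=(L_\varphi+\Lambda\Theta',L_\omega)$, so the two gradients agree where $\Lambda=0$. Thus $G$ is continuously differentiable.

Put $\xi=\varphi e^{-\Theta}$ and $\eta=1-\varphi\Theta'$. Differentiating $\Theta=\varphi+K\xi$ gives
$$\eta=\frac{1-\varphi}{1+K\xi}\in[0,1),\qquad \xi'=\frac{\xi\eta}\varphi,\qquad \Theta''=K\xi''=-N,\quad\text{where }N=\frac{K\xi(1-\eta^2)}{\varphi^2(1+K\xi)}>0. \tag{8}$$
In particular, $\xi$ is nondecreasing, so $\xi\le\xi(1)=x$.

**Proof of (A).** Differentiating the definition of $L$ under the integral sign gives
$$\varphi L_\varphi+\omega L_\omega=M(\varphi,\omega)-L_\theta .$$
Suppose $\Lambda\ge0$. Then either the minimizer is $\theta=0$, and $\varphi G_\varphi+\omega G_\omega=r\varphi$, or $L_\theta=0$ at the minimizer, and $\varphi G_\varphi+\omega G_\omega=M$. If $\Lambda<0$, then
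$$\varphi G_\varphi+\omega G_\omega=M-\Lambda+\Lambda\varphi\Theta'=M-\Lambda\eta\ge M .$$

**Proof of (B).** Along a segment, $\Lambda$ is analytic where $\varphi>0$, so it vanishes either identically or at isolated points. Since $G$ is continuously differentiable and $H$ is concave, it suffices to show that $B$ has a nonpositive second derivative in the given direction wherever $\Lambda\le0$.

At $\theta=\Theta$ the last bracket in (7) vanishes. So $B_{\omega\omega}=0$ and $B_{\varphi\omega}=-\kappa e^{-\Theta}\Theta'\le0$, and it remains to prove $B_{\varphi\varphi}\le0$.

Put $v=p\xi^{\beta-1}$ and $Z=1-1/K-2\xi$. We first check that $Z\ge0$. If $\gamma\le3/2$, then $K\ge2\ge2\gamma-1$ by (2). If $\gamma\ge3/2$, then $K\ge4(\gamma-1)\ge2\gamma-1$. As $\xi\le x=(\gamma-1)/K$, we obtain $0\le Z\le1$.

Let $J(\varphi)$ be the sum of the first two terms of (7) at $\theta=\Theta$. By (8),
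$$J''=\kappa N(v-p)+(1-\kappa)(1-\beta)\,p\,\frac{\xi^\beta\eta^2-\varphi^\beta}{\varphi^2}.$$
Since $\varphi^\beta\ge\xi^\beta$, the last term is at most $-\kappa N(1-\beta)(1+K\xi)v$. Using (2), we get
$$J''\le\kappa N\Big[-p+v\big(\beta-(1-\beta)K\xi\big)\Big]\le\kappa N\Big[-p+v\Big(Z-\frac1K\Big)\Big]. \tag{9}$$

Next, the condition $\Lambda\le0$ gives $(1-\kappa)v\xi\le M(\xi,\omega e^{-\Theta})\le r\xi$, that is, $v\le r(1+1/K)$. It follows that
$$v\,(Z-1/K)\le rZ. \tag{10}$$
Indeed, this is clear if $Z\le1/K$. Otherwise it follows from $(1+1/K)(Z-1/K)\le Z$, which holds because $Z\le1$.

The third term of (7) contributes $\kappa\big[-NW+\omega e^{-\Theta}(N+\Theta'^2)\big]$ to $B_{\varphi\varphi}$. By (8) and $\Theta'=(1-\eta)/\varphi$,
$$\frac{\Theta'^2}N=\frac{(1-\eta)(1+K\xi)}{(1+\eta)K\xi}\le\frac{\varphi+K\xi}{K\xi}\le1+\frac1{K\xi}.$$
Since $\omega e^{-\Theta}\le r\xi$, this yields
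$$\omega e^{-\Theta}(N+\Theta'^2)\le rN\Big(2\xi+\frac1K\Big)=rN(1-Z). \tag{11}$$

Combining (9), (10) and (11), we conclude that
$$B_{\varphi\varphi}\le\kappa N\big[-p+rZ-W+r(1-Z)\big]=-\kappa N\delta\le0 .$$
This proves (B), and with it Lemma 3. □
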